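\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A uniformly more powerful test for a change in mean]{On existence of a uniformly more powerful test for a change in mean of Gaussian curves in a finite basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard test for a change in the mean of functional data keeps $d$ empirical principal components and discards the rest. We ask whether some test of the same size $\alpha$ is more powerful against every change, at the actual sample size. We consider $N$ independent Gaussian curves, represented in a basis of $p\le N-3$ functions, with an unknown nonsingular covariance. Such a test exists if and only if $d<p$, although the standard test is admissible when the covariance is known. If $d<p$ and $p$ is at most a small multiple of $N/\log N$, the better test can be chosen to reject also on large changes in the discarded components. For fixed $p$ and a fixed covariance with a gap after its $d$th eigenvalue, it detects every bounded change whose energy exceeds a multiple of $\log N$, and its largest gain in power tends to $1-\alpha$. The order $\log N$ cannot be lowered. When $d<p$, estimating the covariance separately on the two sides of each split does not give a uniform improvement. For fixed $p>d$ and large $N$ the resulting test is itself inadmissible.
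\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Inference on a sequence of curves usually starts by reducing each curve to a few principal component scores. \citet{Berkes} built a test for a change in the mean on the cumulative sums of the first $d$ scores, and \citet{Aue09} studied the related estimator of the change point. The reduction has a known drawback. A change orthogonal to the leading eigenfunctions is missed unless it is large enough to disturb the estimated covariance \citep{Aston}. It is natural to regard this as a trade, in which power in the leading directions is bought with blindness in the others.

\citet{BM} set out to obtain a test that is simply more powerful than that of \citet{Berkes}, with emphasis on small samples. They centre the two segments separately at every candidate split, which reduces the bias of the estimated covariance under the alternative, and they report higher power in all their simulations. Their work raises a basic question. Is there any test which has the size of the standard test and more power against every change, at every location and for every covariance?

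Later work has addressed the blindness asymptotically. \citet{Torg} aligns a principal component with the estimated change, \citet{ARS} avoid dimension reduction, and \citet{KRW} and \citet{ZF} use regularized inverses of the covariance. In high-dimensional testing, \citet{FLY} add to a given test a screening event of vanishing null probability, and \citet{KP} study when such an enhancement is possible. None of these results gives dominance at a fixed sample size. A screening event raises the size slightly, and restoring the size takes power away elsewhere. Classical finite sample theory suggests that this cannot be avoided. Hotelling's test is admissible \citep{Stein,KS}, and so are principal component tests with known covariance \citep{LiuLin}.

In this paper we show that it can be avoided, for independent Gaussian curves represented in a basis of $p\le N-3$ functions. As soon as one component is discarded, every nontrivial test based on the span of the leading score vectors is beaten, at every alternative, by a test of exactly the same size. If nothing is discarded, or if the covariance is known, the test of \citet{Berkes} is admissible. We then show that the improvement can be large. For large $N$ a screening event can be added with no increase in size and with a strict gain in power everywhere. For a fixed covariance with a spectral gap we find the exact order, $\log N$, of the energy at which such gains begin.

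The reason is that empirical eigenvectors cannot be reliably aligned with a fixed direction. Whatever the covariance and the change, part of the evidence leaks into the discarded components. We bound this leakage from below uniformly in all parameters and use it to pay for the screening event. The gain appears only after averaging over the sample covariance, which recalls the ancillarity paradox of \citet{Brown} in estimation. We are not aware of an earlier inadmissibility theorem for tests based on estimated principal components.

Section \ref{sec2} gives the model and the notation. Section \ref{sec3} describes the construction and states the results. Section \ref{sec4} discusses their scope, and the proofs are collected in the Appendix (Section \ref{sec5}).

\section{Preliminaries and assumptions}\label{sec2}

As in the computations of \citet{BM}, the curves are first represented in a fixed $p$-dimensional subspace of $L^2[0,1]$, for example a space of splines. We identify this subspace isometrically with $\R^p$ and call the represented curves $X_1,\dots,X_N$. The null hypothesis $H_0$ says that their means are equal.

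\subsection{Assumptions}
\begin{itemize}
\item[A1.] The $X_i$ are independent and Gaussian, with a common nonsingular covariance $C$. The means and $C$ are unknown, and $1\le d\le p\le N-3$.
\item[A2.] Under the alternative, $EX_i=\mu+\Delta$ for $i\le k$ and $EX_i=\mu$ for $i>k$. Here $\Delta\ne0$ and $1\le k<N$ are unknown.
\item[A3.] As $N\to\infty$, the numbers $d<p$ and the matrix $C$ stay fixed, and the ordered eigenvalues of $C$ satisfy $\lambda_d>\lambda_{d+1}$.
\end{itemize}
Assumptions A1 and A2 hold throughout. Assumption A3 is needed only in Theorem \ref{thm3}. For an alternative we put
\[
\delta=\sqrt{k(N-k)/N}\,\Delta,\qquad b=C^{-1}\delta,\qquad a=\delta^\top C^{-1}\delta,
\]
and we call $a$ the \emph{energy} of the change.

\subsection{Notation}
Let $n=N-1$, and identify the vectors of $\R^N$ with zero sum with $\R^n$. The centred data form an $n\times p$ matrix $Y$, independent of the sample mean $\bar X$. Let $e_k$ be the centred indicator of $\{1,\dots,k\}$, scaled to unit length. Then $e_1,\dots,e_n$ is a basis of $\R^n$, and $EY=e_k\delta^\top$. The normalized cumulative sums and the scatter matrix are
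\[
z_k=Y^\top e_k=\sqrt{\frac{N}{k(N-k)}}\sum_{i\le k}(X_i-\bar X),\qquad T=Y^\top Y .
\]
Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $T$, and write $Y=U\operatorname{diag}(\sqrt{\ell_l})V^\top$, with $V$ a measurable function of $T$. The columns of $U$ are the normalized score vectors. Split $U=(U_1,U_2)$ into its first $d$ and its last $q=p-d$ columns.

Under $H_0$ the frame $U$ has the uniform law $dU$ and is independent of $T$. The matrix $T$ has the Wishart density
\[
f_C(T)\propto(\det T)^{\nu}e^{-\tr(C^{-1}T)/2},\qquad \nu=(n-p-1)/2 .
\]
Given an alternative, $E_0$ denotes the null expectation with the same $C$ and the same $E\bar X$. The likelihood ratio is
\begin{equation}\label{lr}
e^{\ip{z_k}{b}-a/2}=e^{\ip{U^\top e_k}{h}-a/2},\qquad h=\operatorname{diag}(\sqrt{\ell_l})V^\top b .
\end{equation}
We split $h=(h_1,h_2)\in\R^d\times\R^q$ in the same way as $U$.

For a positive definite matrix $W$, let $A(W)$ be $W^{-1}$ times the projection on the first $d$ eigenvectors of $W$. With $w_k=k(N-k)/N^2$, the statistics of \citet{Berkes} and of \citet{BM} are, respectively,
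\begin{align*}
S_{N,d}&=\sum_k w_k\,z_k^\top A(T)z_k=\sum_kw_k|U_1^\top e_k|^2,\\
H_{N,d}&=\sum_kw_k\,z_k^\top A(T-z_kz_k^\top)z_k .
\end{align*}
The version with known covariance is $S^0_{N,d}=N^{-1}\sum_kw_k\,z_k^\top A(C)z_k$.

\section{Methodology and main results}\label{sec3}

\begin{definition}
A \emph{leading component test} is a measurable $\{0,1\}$-valued function $\phi$ of the projection $U_1U_1^\top$ whose size $\alpha=\int\phi\,dU$ lies in $(0,1)$. The \emph{standard test} is $1\{S_{N,d}>c\}$, with $c$ chosen to give size $\alpha$.
\end{definition}

The size of such a test does not depend on $C$, an observation due to \citet{Lauter}. The class also contains maximum type and weighted versions of the standard test, and the two-sample principal component test.

\begin{definition}
A possibly randomized test $\psi$ \emph{improves} $\phi$ if the two have the same rejection probability under every null distribution, and $\psi$ has strictly greater power under every alternative. A test is \emph{admissible} if no test has both error probabilities as small everywhere and one of them smaller somewhere.
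\end{definition}

Our method is an exchange. For each $T$ we move some frames $U$ from the rejection region to the acceptance region, and an equal mass of frames the other way. This leaves the size unchanged. By \eqref{lr}, the power changes by
\begin{equation}\label{gain}
e^{-a/2}\int D(T)f_C(T)\,dT,\qquad D(T)=\int(\psi-\phi)\,e^{\ip{U^\top e_k}{h}}\,dU .
\end{equation}
Conditioning on $T$ is classical \citep{MT}. In the first two theorems, however, we do not require $D(T)\ge0$ for each $T$, but only that the integral be positive.

\begin{theorem}\label{thm1}
Let A1 and A2 hold.
\begin{itemize}
\item[(a)] If $d<p$, every leading component test can be improved.
\item[(b)] If $d=p$, the standard test is admissible.
\item[(c)] If $C$ is known, the test $1\{S^0_{N,d}>c\}$ is admissible for all $d\le p$ and $c>0$.
\end{itemize}
\end{theorem}
\noindent Proof\/: See the Appendix, Section \ref{pf1}. \hfill$\square$
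\medskip

The exchange behind part (a) acts only on nearly spherical $T$, and its gain is small. A large gain requires an exchange at every $T$, on a scale adapted to $T$. For $d<p$ define, for almost every $T$,
\[
K(T)=\frac{\ell_1}{\min\{\ell_p,\ \ell_d-\ell_{d+1}\}},\qquad \zeta(T)=\frac{|h_2|}{|h|}.
\]
The \emph{level} of $T$ is the integer $j\ge1$ with $2^{j-1}\le K(T)<2^j$. The ratio $\zeta$ measures the leakage into the discarded components. The next lemma says that every matrix with very little leakage has two neighbours with more, which together are at least as likely.

\begin{lemma}\label{leak}
Let $d<p$, $b\ne0$ and $0<\eta\le1/n$, and put $\kappa_j=\eta2^{-6j-7}$. Let $\mathcal B_j$ be the set of matrices of level $j$ with $\zeta(T)<\kappa_j$. There are two injections $T\mapsto T^\pm$ of $\mathcal B_j$ into the positive definite matrices, preserving Lebesgue measure, such that
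\begin{itemize}
\item[(a)] $b^\top T^\pm b=b^\top Tb$, and the level of $T^\pm$ differs from $j$ by at most one;
\item[(b)] $\zeta(T^\pm)\ge\kappa_{j-1}$ and $\zeta(T^\pm)^2\le2^{12}\eta\kappa_j$;
\item[(c)] $f_C(T)\le f_C(T^+)+f_C(T^-)$ for every $C$.
\end{itemize}
\end{lemma}
\noindent Proof\/: See the Appendix, Section \ref{pfleak}. \hfill$\square$

\begin{theorem}\label{thm2}
For every $\alpha\in(0,1)$ there are constants $c_\alpha,B_\alpha>0$ with the following property. Let A1 and A2 hold, with $d<p\le c_\alpha N/\log N$. Then every leading component test of size $\alpha$ is improved by a test $\psi_N$ which rejects whenever
\begin{equation}\label{screen}
\max_k\,N z_k^\top T^{-1}z_k\ \ge\ B_\alpha\{p\log N+\log K(T)\}.
\end{equation}
The test $\psi_N$ is invariant under translations, rescalings and orthogonal transformations of the curves.
\end{theorem}
\noindent Proof\/: See the Appendix, Section \ref{pf2}. \hfill$\square$
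\medskip

Thus the screening event of \citet{FLY} can be added at no cost in a finite sample. The next theorem shows what is gained, and that no improvement can start to gain at a smaller order of energy.

\begin{theorem}\label{thm3}
Let A1 to A3 hold, and let $\phi_N$ be the standard test of fixed size $\alpha$.
\begin{itemize}
\item[(a)] There is a constant $B=B(\alpha,p)$ such that the improvement $\psi_N$ of Theorem \ref{thm2} has power tending to one along every sequence of alternatives with bounded $\Delta$ and energy $a\ge B\log N$. Along some such sequences the power of $\phi_N$ tends to $\alpha$.
\item[(b)] Let $\psi$ be any test of level $\alpha$ whose power is nowhere below that of $\phi_N$. At an alternative with covariance $C$ and energy $a$, its gain in power is at most $B'N^{-1/12}e^{a/2}$, where $B'$ depends only on $C$ and $d$. In particular the gain tends to zero uniformly over $a\le\frac17\log N$.
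\end{itemize}
\end{theorem}
\noindent Proof\/: See the Appendix, Section \ref{pf3}. \hfill$\square$

\begin{remark}
A fixed change at a fixed fraction of the sample has energy of order $N$. Hence, under A3, $\psi_N$ is consistent against all such changes, including those orthogonal to the leading eigenvectors.
\end{remark}

Finally we return to the test of \citet{BM}.

\begin{theorem}\label{thm4}
Let A1 and A2 hold, with $d<p$.
\begin{itemize}
\item[(a)] If $c>0$ and $1\{H_{N,d}>c\}$ has level $\alpha$ for all $C$, then it is strictly less powerful than the standard test of size $\alpha$ at some alternatives.
\item[(b)] Let $p$ be fixed and $c_N\to c\in(0,\infty)$. For all large $N$ the test $1\{H_{N,d}>c_N\}$ can be improved.
\end{itemize}
\end{theorem}
\noindent Proof\/: See the Appendix, Section \ref{pf4}. \hfill$\square$

\begin{remark}
The small sample factor $1-2/N$ of \citet{BM} only rescales the critical value, so Theorem \ref{thm4} also covers the corrected statistic.
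\end{remark}

\section{Discussions and conclusions}\label{sec4}

Under A1 and A2, the uniformly more powerful test sought by \citet{BM} exists exactly when some component is discarded. It comes from using the discarded components, and not from reducing the bias of the covariance estimator. Their two temperature studies have $(N,p,d)=(228,12,8)$ and $(163,8,3)$. Both lie in the range of Theorem \ref{thm1}(a), if the curves are modelled as independent and Gaussian.

Our tests are randomized and their constants are far from optimized. They establish what is possible and are not proposed for use as they stand, so we report no simulations. It would be useful to find a simple statistic with the same property.

The proofs use Gaussianity through the form of $f_C$ and of \eqref{lr}. They also need $p<n$, since otherwise $|U^\top e_k|=1$ for all data and there is no room for our exchange. We have not settled the case $p\ge N-2$. This includes curves analysed in $L^2[0,1]$ without a finite basis.

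\section{Appendix}\label{sec5}

We use the following standard facts.
\begin{itemize}
\item[F1.] Suppose a symmetric matrix has a gap $g$ after its $d$th eigenvalue. A symmetric perturbation of norm $t\le g/4$ moves the projection on the first $d$ eigenvectors by at most $2t/g$ in operator norm \citep{DK}.
\item[F2.] Let $Z$ be a standard Gaussian vector, $\mathcal A,\mathcal A'$ symmetric convex sets and $\Pi$ an orthogonal projection. Then $P(\Pi Z\in\mathcal A)\ge P(Z\in\mathcal A)$ \citep{Anderson}, and $P(Z\in\mathcal A\cap\mathcal A')\ge P(Z\in\mathcal A)P(Z\in\mathcal A')$ \citep{Royen}. By symmetry, $P(Z\in\mathcal A+v)\ge e^{-|v|^2/2}P(Z\in\mathcal A)$.
\item[F3.] The singular values of an $r\times q$ standard Gaussian matrix, $r\ge q$, lie within $\sqrt q+t$ of $\sqrt r$ with probability at least $1-2e^{-t^2/2}$ \citep{DS}.
\item[F4.] For a uniform frame $U$ and a unit vector $v$, the moments of $n|U^\top v|^2$ of positive integer order are at most those of $\chi^2_p$. Indeed, $|U^\top v|^2$ times an independent $\chi_n^2$ is a $\chi_p^2$, and Jensen's inequality applies.
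\end{itemize}
Let $\Psi_r(y)=Ee^{y\vartheta}$, where $\vartheta$ is a coordinate of a uniform unit vector in $\R^r$. Since $\vartheta$ is symmetric, $|\vartheta|\le1$ and $E\vartheta^2=1/r$, we have for $y\ge0$
\begin{equation}\label{psi}
0\le(\log\Psi_r)'(y)\le\min(1,y),\quad \Psi_r(2y)\ge\Psi_r(y)^2,\quad \Psi_r(y)\ge\cosh\frac y{\sqrt r}.
\end{equation}
Let $\omega$ be the vector with partial sums $\sum_{i\le k}\omega_i=\sqrt{\min(k,N-k)}$. It satisfies
\begin{equation}\label{omega}
\ip{\omega}{e_k}\ge1\ \text{ for all }k,\qquad|\omega|^2\le2(1+\log N).
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}

\emph{Part (a), step 1.} For a $p$-dimensional subspace $\mathcal V\subset\R^n$ with projection $P_{\mathcal V}$, let $F(\mathcal V)=(|P_{\mathcal V}e_k|^2)_{k\le n}$. We claim that the differential of $F$ is onto $\R^n$ at almost every $\mathcal V$.

A combination $\sum_k\gamma_kF_k$ has zero differential at $\mathcal V$ exactly when $\mathcal V$ is invariant under $M_\gamma=\sum_k\gamma_ke_ke_k^\top$. If $M_\gamma u=\lambda u$, then in the coordinates of $\R^N$
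\[
\lambda(u_k-u_{k+1})=\frac{\gamma_kN}{k(N-k)}\sum_{i\le k}u_i .
\]
For $\lambda\neq0$ the coordinate $u_1$ therefore determines $u$, so nonzero eigenvalues are simple.

If $\gamma$ has $s\ge1$ nonzero entries, then $M_\gamma$ has rank $s$. An invariant subspace consists of $s_1$ of the $s$ eigenlines and a $(p-s_1)$-dimensional subspace of the kernel. Put $s_2=s-s_1$. As $\gamma$ varies up to scale, these subspaces form a semialgebraic set of dimension at most
\[
s_1+s_2-1+(p-s_1)(n-p-s_2).
\]
Subtract this from the dimension $p(n-p)$ of the Grassmannian. The difference is affine in each of $s_1\in[0,p]$ and $s_2\in[0,n-p]$. Its values at the four corners are $1$, $p(n-p-1)+1$, $(p-1)(n-p)+1$ and $(p-1)(n-p-1)$. All are positive, because $p\ge2$ and $n-p\ge2$. This proves the claim.

\emph{Step 2.} Let $\bar\phi(\mathcal V)$ be the conditional mean of $\phi$ given that the columns of $U$ span $\mathcal V$. The set $\mathcal M=\{0<\bar\phi<1\}$ has positive measure. Otherwise $\phi=\bar\phi$ almost everywhere as functions on $O(n)$. This function would be right invariant under both $O(d)\times O(n-d)$ and $O(p)\times O(n-p)$. These groups generate $O(n)$ since $d<p$, so $\phi$ would be constant, which is excluded.

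Take a density point $\mathcal V_0$ of $\mathcal M$ at which the differential of $F$ is onto. Then $x_k=|P_{\mathcal V_0}e_k|>0$ for all $k$. All coordinates of $F$ increase along an open cone of directions at $\mathcal V_0$ and decrease along the opposite cone. The set $\mathcal M$ meets both cones in positive measure, arbitrarily near $\mathcal V_0$. Hence, for some $\rho>0$, both sets
\begin{align*}
\mathcal U^-&=\{\phi=1,\ |U^\top e_k|\le x_k\text{ for all }k\},\\
\mathcal U^+&=\{\phi=0,\ |U^\top e_k|\ge(1+\rho)x_k\text{ for all }k\}
\end{align*}
have positive measure. Let $g^\pm$ be the uniform densities on these sets, and let $\sigma$ be the smaller of their measures.

\emph{Step 3.} Choose $\eta>0$ with $(1+\eta)^{2+np/2}<(1+\rho)^2$. Put
\[
\mathcal T=\{\ell_1\le(1+\eta)\ell_p\},\qquad\psi=\phi+\sigma1_{\mathcal T}(T)(g^+-g^-).
\]
This is a test with the same size as $\phi$. The densities $g^\pm$ do not depend on the signs of the columns of $U$. Expanding the exponential in \eqref{gain}, it therefore suffices to show $J_r^+>J_r^-$ for all $r\ge1$, where
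\[
J_r^\pm=\int_{\mathcal T}(\det T)^\nu e^{-\tr(C^{-1}T)/2}\int g^\pm(U)\ip{U^\top e_k}{h}^{2r}\,dU\,dT .
\]
Let $t=\tr(C^{-1})/2$. On $\mathcal T$ the exponential lies between $e^{-(1+\eta)t\ell_p}$ and $e^{-t\ell_p}$. After either substitution the eigenvector matrix $V$ is integrated uniformly. For $\xi\in\R^p$, the average of $\ip{\xi}{h}^{2r}$ over $V$ is $c_r(\sum_l\ell_l\xi_l^2)^r$, where $c_r>0$ depends only on $r$, $p$ and $|b|$. Thus
\[
J_r^-\le c_rx_k^{2r}(1+\eta)^rI_r(t),\qquad J_r^+\ge c_rx_k^{2r}(1+\rho)^{2r}I_r((1+\eta)t),
\]
with $I_r(t)=\int_{\mathcal T}(\det T)^\nu\ell_p^re^{-t\ell_p}dT$. By scaling, $I_r(t)$ is proportional to $t^{-r-np/2}$. Therefore
\[
J_r^+\ge(1+\rho)^{2r}(1+\eta)^{-2r-np/2}J_r^->J_r^- .
\]

\emph{Parts (b) and (c).} Suppose that both error probabilities of $\psi$ are everywhere at most those of a test $\phi$. Let $\Delta\to0$, and average \eqref{lr} over $\pm\Delta$. This gives
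\begin{equation}\label{local}
E_0(\psi-\phi)=0,\qquad E_0\big[(\psi-\phi)\ip{z_k}{b}^2\big]\ge0\quad\text{for all }k\text{ and }b .
\end{equation}
For (c), it follows that $E_0[(\psi-\phi)(S^0_{N,d}-c)]\ge0$. The integrand is nonpositive and $S^0_{N,d}$ has no atoms, so $\psi=\phi$ almost everywhere.

For (b) we use the prior of \citet{KS}. Take $C=(I+bb^\top)^{-1}$, and average \eqref{local} over a centred Gaussian law of $E\bar X$ with covariance $(I-C)/N$. Then $\sqrt N\bar X$ is standard Gaussian and independent of $Y$, whatever $b$ is. Let $\bar\psi(Y)$ be the corresponding average of $\psi$. We obtain
\[
\int(\bar\psi-\phi)\Big(\sum_kw_k\ip{z_k}{b}^2-c\Big)e^{-\tr T/2-b^\top Tb/2}\,dY\ge0 .
\]
Integration over $b\in\R^p$ gives
\[
\int(\bar\psi-\phi)(S_{N,p}-c)(\det T)^{-1/2}e^{-\tr T/2}\,dY\ge0 .
\]
Fubini's theorem applies, since $S_{N,p}$ is bounded and $E_0(\det T)^{-1/2}<\infty$ for $n>p$. The integrand is again nonpositive. The matrix $\sum_kw_ke_ke_k^\top$ has simple eigenvalues by step 1, so $S_{N,p}$ is a nonconstant analytic function of $U$ and has no atoms. Hence $\bar\psi=\phi$, and so $\psi=\phi$, almost everywhere. \hfill$\square$

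\subsection{Proof of Lemma \ref{leak}}\label{pfleak}

We may take $|b|=1$. Let $\tau=b^\top Tb$, and let $Q$ be the projection on the last $q$ eigenvectors of $T$. Then $\zeta^2=b^\top TQb/\tau$. Let $\ell'$ be the least eigenvalue of the compression of $T$ to $b^\perp$. Let $u\in b^\perp$ be a corresponding unit eigenvector, chosen as a measurable function of the compression, and put $s=b^\top Tu$.

Write the last unit eigenvector of $T$ as $v_0b+v'$ with $v'\perp b$. The matrix $T-\ell_pI$ is positive semidefinite and annihilates this vector. Hence
\[
s^2\le\tau(\ell'-\ell_p),\qquad
(1-v_0^2)(\ell'-\ell_p)\le v'^\top(T-\ell_pI)v'=v_0^2(\tau-\ell_p).
\]
It follows that $(1-v_0^2)s^2\le v_0^2\tau^2$, and so
\begin{equation}\label{zs}
\zeta(T)^2\ge\frac{\ell_pv_0^2}{\tau}\ge\frac1{K(T)}\,\frac{s^2}{s^2+\tau^2}.
\end{equation}
Put $\eta_j=\eta2^{-5j}$. By \eqref{zs}, the conditions $|s|\ge\eta_j\tau$ and $K\le2^{j+1}$ imply $\zeta\ge\eta_j2^{-j/2-1}\ge\kappa_{j-1}$. In particular $|s|<\eta_j\tau$ on $\mathcal B_j$. Define
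\[
T^\pm=T\pm2\eta_j\tau(bu^\top+ub^\top).
\]
These maps keep $\tau$ and the compression fixed, and translate the off-diagonal block by a function of them. So they are injective and preserve Lebesgue measure. The perturbation has norm
\[
2\eta_j\tau\le\tfrac18\eta\min\{\ell_p,\ \ell_d-\ell_{d+1}\}.
\]
Thus $T^\pm$ is positive definite and $K$ changes by a factor less than two, which proves (a).

The new value of $s$ is $s\pm2\eta_j\tau$, whose modulus is at least $\eta_j\tau$. This gives the lower bound in (b). For the upper bound, note that $|Qb|\le K(T)^{1/2}\zeta(T)$ and $\zeta(T^\pm)\le K(T^\pm)^{1/2}|Q^\pm b|$, where $Q^\pm$ belongs to $T^\pm$. By F1, $\|Q^\pm-Q\|\le4\eta_j2^j$. Therefore
\[
\zeta(T^\pm)^2\le2^{j+1}(5\eta_j2^j)^2=50\eta^22^{-7j}\le2^{12}\eta\kappa_j .
\]

The perturbation has one negative eigenvalue, so $\det T^\pm\ge(1-\eta)\det T$. Since $0\le\nu\le n/2$, this gives $(\det T^\pm)^\nu\ge\frac12(\det T)^\nu$. Finally, $T$ is the midpoint of $T^+$ and $T^-$, and $e^{-\tr(C^{-1}T)/2}$ is convex in $T$. This proves (c). \hfill$\square$

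\subsection{Proof of Theorem \ref{thm2}}\label{pf2}

The constants $B_0,B_1,B_2$ below depend only on $\alpha$. We first construct the frames to be exchanged. The two kinds have almost the same leading part, but the accepted ones show more evidence in the discarded part, at every location.

\begin{lemma}\label{frames}
Let $\phi$ be a leading component test of size $\alpha$, and let $d<p\le c_\alpha N/\log N$ with $c_\alpha$ small enough. Put $\rho=18\sqrt{p/n}$. There are random numbers $x_k\in[0,1]$ and, for each $i\ge0$, random frames $U^{i+}$ and $U^{i-}$, such that for all $k$
\begin{itemize}
\item[(a)] $\phi(U^{i-})=1$ and $\phi(U^{i+})=0$;
\item[(b)] $|(U_1^{i\pm})^\top e_k|$ differs from $x_k$ by at most $\pi2^{-i}$;
\item[(c)] $|(U_2^{i-})^\top e_k|\le\rho$ and $|(U_2^{i+})^\top e_k|\ge2\rho$;
\item[(d)] $n|(U^{i-})^\top e_k|^2\le B_1p\log N$.
\end{itemize}
Moreover, $U^{i\pm}$ has a density $g_i^\pm\le2^iN^{B_1p}$ with respect to $dU$, which depends only on $U_1U_1^\top$ and $U_2U_2^\top$.
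\end{lemma}

\noindent Proof\/: \emph{The leading part.} Write a uniform element of $SO(n)$ as $e^L$, with $L$ skew-symmetric and $\|L\|\le\pi$. Let $U_1$ be an independent uniform $d$-frame, and put $U_1(s)=e^{sL}U_1$ for $0\le s\le1$. Each $U_1(s)$ is uniform, and $U_1(0)$ and $U_1(1)$ are independent.

For a fixed vector $v$, the derivative of $U_1(s)^\top v$ is $U_1^\top$ applied to an independent vector of length at most $\pi|v|$. By Minkowski's inequality and F4, for $r\ge1$ the $L^r$ norm of $\sup_s|U_1(s)^\top v|$ is at most an absolute constant times $|v|\sqrt{(p+r)/n}$. Use this with $v=\omega$ and $r=1$, and with $v=e_k$ and $r=\log N$. By Markov's inequality, the following event has probability at least $\alpha(1-\alpha)/2$:
\begin{gather*}
\phi(U_1(0))=1,\qquad\phi(U_1(1))=0,\\
\sup_s|U_1(s)^\top\omega|\le\tfrac12,\qquad\sup_{s,k}\,n|U_1(s)^\top e_k|^2\le B_0p\log N .
\end{gather*}
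Condition on this event. Bisect $[0,1]$ repeatedly, always keeping a half on which $\phi$ is $1$ at the left end and $0$ at the right end. This gives nested intervals $[s_i^-,s_i^+]$ of length $2^{-i}$, with a limit point $s_\infty$. Put
\[
U_1^{i\pm}=U_1(s_i^\pm),\qquad x_k=|U_1(s_\infty)^\top e_k| .
\]
Then (a) and (b) hold. Each $s_i^\pm$ takes at most $2^i$ values, so $U_1^{i\pm}$ has a density bounded by $2^{i+1}/\{\alpha(1-\alpha)\}$. Its law is right invariant under $O(d)$.

\emph{The discarded part.} Given $U_1^{i\pm}$, draw $U_2^{i\pm}$ uniformly from the $q$-frames which are orthogonal to it and satisfy the corresponding condition in (c). Then (d) holds. It remains to show that, for any $U_1$ with $|U_1^\top\omega|\le\frac12$, each condition in (c) has probability at least $N^{-Bp}$, for an absolute constant $B$.

Let $Z$ be an $n\times q$ standard Gaussian matrix and $\Pi=I-U_1U_1^\top$. The frame $U_2=\Pi Z(Z^\top\Pi Z)^{-1/2}$ is uniform among those orthogonal to $U_1$. By F3, outside an event of probability $2e^{-n/18}$,
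\begin{equation}\label{sv}
\frac{|(\Pi Z)^\top e_k|}{2\sqrt n}\le|U_2^\top e_k|\le\frac{2|(\Pi Z)^\top e_k|}{\sqrt n}\quad\text{for all }k.
\end{equation}
Let $\mathcal A=\{Z:\max_k|Z^\top e_k|\le9\sqrt p\}$. Divide the indices $k\le N/2$ into dyadic blocks, and the others symmetrically. There are at most $2\log_2N$ blocks. We can write
\[
Z^\top e_k=\sqrt{\frac N{k(N-k)}}\Big(G_k-\frac kNG_N\Big),
\]
with $G$ a standard Gaussian random walk in $\R^q$. Doob's inequality gives $E\max|Z^\top e_k|^2\le40q$ on each block. So the constraint on one block has probability at least $\frac12$, and F2 gives $P(\Pi Z\in\mathcal A)\ge N^{-2}$. When $\Pi Z\in\mathcal A$ and \eqref{sv} holds, we have $|U_2^\top e_k|\le\rho$ for all $k$.

Now translate $\mathcal A$ by adding $162\sqrt p\,\Pi\omega$ to the first column. By \eqref{omega}, $\ip{\Pi\omega}{e_k}\ge\frac12$. If $\Pi Z$ lies in the translated set, then $|(\Pi Z)^\top e_k|\ge72\sqrt p$, and \eqref{sv} gives $|U_2^\top e_k|\ge2\rho$ for all $k$. By F2, the translated set has probability at least $N^{-2}\exp(-162^2p|\omega|^2/2)$. Both probabilities are at least $2N^{-Bp}$ for a suitable $B$, and $2e^{-n/18}\le N^{-Bp}$ when $c_\alpha$ is small. \hfill$\square$
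\medskip

\emph{Construction of the test.} Put $\theta=2^{-35}$ and $\eta=\theta/n$. With $\kappa_j$ as in Lemma \ref{leak}, let
\[
\epsilon_j=\theta\kappa_j^2/n,\qquad\sigma_j=\epsilon_jN^{-B_1p}/(4\pi).
\]
At level $j$ we write $g^\pm$ for $g_i^\pm$, where $i$ is the least integer with $\pi2^{-i}\le\epsilon_j$. Then $2\sigma_jg^\pm\le1$. Let
\[
\mathcal E_j=\big\{U:\ \max_k n|U^\top e_k|^2\ge B_2(p\log N+j)\big\}.
\]
By F4, its measure is at most $N2^{p/2}\exp\{-B_2(p\log N+j)/4\}$. Choose $B_2>B_1$ so large that this is at most $\epsilon_j\sigma_j$ for all $j$. By Lemma \ref{frames}(d), $g^-$ vanishes on $\mathcal E_j$. Put
\[
g^0=(1-\phi-\sigma_jg^+)1_{\mathcal E_j}\ge0,\qquad\beta_j=\int g^0\,dU\le\epsilon_j\sigma_j .
\]
For $T$ of level $j$ define
\[
\psi_N=\phi+\sigma_j(g^+-g^-)+(g^0-\beta_jg^-).
\]
Then $0\le\psi_N\le1$, $\psi_N=1$ on $\mathcal E_j$, and $\int\psi_N\,dU=\alpha$ at every level. So the size is $\alpha$ for every $C$. Since $|U^\top e_k|^2=z_k^\top T^{-1}z_k$ and $j\le1+\log_2K(T)$, the test rejects on \eqref{screen} for a suitable $B_\alpha$. It depends only on $K(T)$, $U_1U_1^\top$ and $U_2U_2^\top$, which gives the invariance.

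\emph{The conditional gain.} Fix an alternative, and put $m(y)=\min(y,y^2)$. We shall use
\[
m(y)/3\le\log\cosh y\le m(y),\qquad y\le1+m(y).
\]
For $T$ of level $j$, let
\[
L^\pm=\int g^\pm e^{\ip{U^\top e_k}{h}}\,dU,\qquad
\Lambda(T)=E\big[\Psi_d(x_k|h_1|)\big]\,\Psi_q(\rho|h_2|).
\]
The law of $x_k$ does not depend on the level. By the invariance of $g^\pm$,
\[
L^\pm=E\big[\Psi_d\big(|(U_1^{i\pm})^\top e_k|\,|h_1|\big)\,\Psi_q\big(|(U_2^{i\pm})^\top e_k|\,|h_2|\big)\big].
\]
Write $\varepsilon=\epsilon_jm(|h|)$. Lemma \ref{frames}(b), (c) and \eqref{psi} give
\[
L^-\le e^{\varepsilon}\Lambda(T),\qquad L^+\ge e^{-\varepsilon}\Lambda(T)\cosh(|h_2|/\sqrt n).
\]
Since $g^0$ is even in $U$, we have $\int g^0e^{\ip{U^\top e_k}{h}}dU\ge\beta_j$. Also $1\le L^-\le\cosh|h|$, so that $L^--1\le L^-\log L^-\le m(|h|)L^-$. Hence the function $D$ of \eqref{gain} satisfies
\begin{equation}\label{D}
\begin{split}
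D(T)&\ge\sigma_j\{L^+-(1+\varepsilon)L^-\}\\
&\ge\sigma_j\Lambda(T)\big\{e^{-\varepsilon}\cosh(|h_2|/\sqrt n)-e^{2\varepsilon}\big\}.
\end{split}
\end{equation}
Put $y_j=\kappa_j|h|/\sqrt n$ and $u_j=m(y_j)>0$. Then $\varepsilon\le\theta u_j$.

Let $\mathcal G$ be the set of matrices which have a level and lie in no $\mathcal B_j$. If $T\in\mathcal G$ has level $j$, then $|h_2|/\sqrt n\ge y_j$, and \eqref{D} gives
\begin{equation}\label{good}
D(T)\ge\sigma_j\Lambda(T)\big(e^{u_j/4}-e^{u_j/12}\big)\ge\tfrac16\sigma_j\Lambda(T)\,u_je^{u_j/12}>0 .
\end{equation}
If $T\in\mathcal B_j$, it gives
\begin{equation}\label{bad}
-D(T)\le3\theta\,\sigma_j\Lambda(T)\,u_je^{2\theta u_j}.
\end{equation}

\emph{Paying for the losses.} Let $T\in\mathcal B_j$. Let $T'$ be either of the matrices $T^\pm$ of Lemma \ref{leak}, with level $j'$ and vector $h'$. By that lemma, $T'\in\mathcal G$, $|h'|=|h|$ and $|h_2'|\ge|h_2|$. Moreover,
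\[
0\le|h_1|-|h_1'|\le\zeta(T')^2|h|\le2^{12}\theta y_j\le2^{12}\theta(1+u_j).
\]
By \eqref{psi}, $\Lambda(T)\le\exp\{2^{12}\theta(1+u_j)\}\Lambda(T')$. Since $|j-j'|\le1$, we also have $u_j\le2^{12}u_{j'}$ and $\sigma_j\le2^{12}\sigma_{j'}$. Insert these bounds in \eqref{bad} and compare with \eqref{good}:
\[
-D(T)\le2^{26}\theta\,\sigma_{j'}\Lambda(T')\,u_{j'}\exp(2^{25}\theta u_{j'})\le\tfrac1{12}D(T').
\]
Each matrix of $\mathcal G$ is an image under at most six of the injections, two for each of three levels. Lemma \ref{leak}(c) now yields
\begin{align*}
\sum_j\int_{\mathcal B_j}\max(-D,0)f_C\,dT
&\le\frac1{12}\sum_j\sum_\pm\int_{\mathcal B_j}D(T^\pm)f_C(T^\pm)\,dT\\
&\le\frac12\int_{\mathcal G}Df_C\,dT .
\end{align*}
All these integrals are finite, since $\int|D|f_C\,dT\le e^{a/2}$. By Lemma \ref{leak}, $\mathcal G$ has positive measure. Thus
\[
\int Df_C\,dT\ge\frac12\int_{\mathcal G}Df_C\,dT>0,
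\]
and \eqref{gain} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3}}\label{pf3}

Write $S=S_{N,d}$, $S^0=S_{N,d}^0$ and $\widehat C=T/N$. Then
\begin{equation}\label{SS}
S-S^0=N^{-1}\sum_kw_k\,z_k^\top\{A(\widehat C)-A(C)\}z_k .
\end{equation}
The norm of $\widehat C^{1/2}\{A(\widehat C)-A(C)\}\widehat C^{1/2}$ is at most a constant times $\|\widehat C-C\|$. Near $C$ this follows from A3 and F1, and elsewhere from the bound $1+\|\widehat C\|/\lambda_d$. Under $H_0$, the frame $U$ is independent of $T$ and $E_0\sum_kw_k|U^\top e_k|^2\le p$. Hence
\begin{equation}\label{close}
E_0|S-S^0|=O(N^{-1/2}).
\end{equation}
The largest eigenvalue of $N^{-1}\sum_kw_ke_ke_k^\top$ is bounded below, as one sees by testing on $e_{\lfloor N/2\rfloor}$. Under $H_0$, $S^0$ is this eigenvalue times a $\chi_1^2$, plus an independent nonnegative variable. So, uniformly in $N$,
\begin{equation}\label{anti}
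\sup_cP_0(|S^0-c|\le t)=O(\sqrt t).
\end{equation}

\emph{Part (a).} At the true location $k$ we have $T=W+z_kz_k^\top$. Here $W$ is a central Wishart matrix with $n-1$ degrees of freedom, independent of the Gaussian vector $z_k$, which has mean $\delta$. Put $R=z_k^\top W^{-1}z_k$. Then $z_k^\top T^{-1}z_k=R/(1+R)$, and $NR/a\to1$ in probability.

Next we bound $K(T)$. The matrix $T$ has an independent Wishart summand with $p+1$ degrees of freedom, so its density is bounded uniformly in $N$. As $\Delta$ is bounded, there is a constant $M$ such that $\ell_1\le MN$ with probability tending to one. By integration in eigenvalue coordinates, the set $\{\ell_1\le MN,\ K(T)\ge N^{p^2}\}$ has volume $O(N^{p(p+1)/2-p^2})=o(1)$. Thus $K(T)\le N^{p^2}$ with probability tending to one. It follows that \eqref{screen} holds with probability tending to one if $B>B_\alpha(p+p^2)$.

Now take $\Delta$ along the last eigenvector of $C$, with $a=B\log N$. Then $S^0$ has its null law. Also $\widehat C-C=O_P(N^{-1/2})$ and $N^{-1}\sum_kw_k|z_k|^2=O_P(\log N)$, so $S-S^0\to0$ in probability by \eqref{SS}. With \eqref{close} and \eqref{anti}, this shows that the power of $\phi_N$ tends to $\alpha$.

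\emph{Part (b).} Let $c$ be the critical value of $\phi_N$. By \eqref{local}, $E_0[(\psi-\phi_N)(S^0-c)]\ge0$. On the other hand, $(\psi-\phi_N)(S-c)=-|\psi-\phi_N|\,|S-c|$. Therefore $E_0[|\psi-\phi_N|\,|S-c|]\le E_0|S-S^0|$, and
\[
E_0\big[|\psi-\phi_N|\,|S^0-c|\big]\le2E_0|S-S^0| .
\]
Split the expectation of $|\psi-\phi_N|$ according to whether $|S^0-c|\le N^{-1/3}$. By \eqref{close} and \eqref{anti}, we get $E_0|\psi-\phi_N|=O(N^{-1/6})$. The likelihood ratio \eqref{lr} has second moment $e^a$, so the Cauchy--Schwarz inequality gives the claim. \hfill$\square$

\subsection{Proof of Theorem \ref{thm4}}\label{pf4}

Suppose that $\ell_1\le(1+g)\ell_p$. Let $x$ be one of the first $d$ eigenvalues of $T-z_kz_k^\top$, with unit eigenvector $v$. Since $d<p$, interlacing gives $\ell_p\le x\le\ell_1$. From $(T-xI)v=\ip{z_k}{v}z_k$ we get $|\ip{z_k}{v}|\le g\ell_p/|z_k|$. As $|z_k|^2\ge\ell_p|U^\top e_k|^2$, it follows that
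\begin{equation}\label{Hsmall}
H_{N,d}\le d\,g^2\sum_kw_k|U^\top e_k|^{-2}.
\end{equation}

\emph{Part (a).} By \eqref{Hsmall}, the null rejection probability given $T$ is below $\alpha$ on an open set of nearly spherical $T$. The Wishart family is complete, so the size cannot equal $\alpha$ for all $C$. It is therefore below $\alpha$ for some $C$. The assertion follows by continuity as $\Delta\to0$.

\emph{Part (b).} Put $g=N^{-2/3}$ and
\begin{align*}
\mathcal T&=\{\ell_1<(1+g)\ell_p,\ \ \ell_d-\ell_{d+1}>g\ell_p/2\},\\
\mathcal U^+&=\{\min_k|U^\top e_k|^2>N^{-1/4}\},\\
\mathcal U^-&=\{\max_k|U^\top e_k|^2<N^{-9/10},\ \ S_{N,d}>c+1\}.
\end{align*}
Let $N$ be large. By \eqref{omega}, the open set $\mathcal U^+$ contains every frame with first column $\omega/|\omega|$. The set $\mathcal U^-$ also has positive measure. Indeed, its first condition has probability tending to one by F4. Its second condition has probability bounded below, by \eqref{close} and the description of $S^0$ which follows it, applied with any $C$ satisfying A3.

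On $\mathcal T\times\mathcal U^+$, \eqref{Hsmall} gives $H_{N,d}\le dN^{-1/12}$, so the test accepts. On $\mathcal T\times\mathcal U^-$ we have $|z_k|^2\le2N^{-9/10}\ell_p$, and F1 gives
\[
\|A(T-z_kz_k^\top)-A(T)\|=O\big(N^{-9/10}/(g\ell_p)\big).
\]
Hence $|H_{N,d}-S_{N,d}|=O(N^{1-9/5+2/3})=o(1)$, so the test rejects.

Let $g^\pm$ be the uniform densities on $\mathcal U^\pm$. Add $\sigma1_{\mathcal T}(g^+-g^-)$ to the test, with $\sigma>0$ small. The null rejection probabilities do not change. The set $\mathcal U^+$ is right invariant under $O(p)$, and $\mathcal U^-$ is symmetric. So, for $T\in\mathcal T$ and every alternative, \eqref{psi} gives
\[
D(T)\ge\sigma\big\{\cosh(N^{-1/8}|h|/\sqrt p)-\cosh(N^{-9/20}|h|)\big\}>0 .
\]
By \eqref{gain} the power increases strictly. \hfill$\square$

\end{document}
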